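# The Cost of Generation Constraints in Fixed-Time Distributed Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fixed-time consensus solves the unconstrained economic dispatch problem with two network averages. Generation limits are usually handled by an outer loop that calls consensus repeatedly. We study how many calls are needed. For $N$ generators, every deterministic algorithm with piecewise smooth messages needs at least $(N-2)/8$ scalar average- or max-consensus calls. No such algorithm improves by more than a constant factor on publishing all private data. With randomization, $O(\log N)$ calls suffice. If $w$ calls run in parallel, the randomized bound becomes $O(\log N/\log(w+1))$ rounds. For semialgebraic algorithms this is optimal when $w\ge\log N$, and within a factor $O(\log\log N)$ of optimal otherwise.

## I. Introduction

Economic dispatch (ED) divides a demand among generators at least cost, while keeping each unit within its limits [1]. At the optimum, all unsaturated units have the same incremental cost. Distributed methods therefore use consensus protocols to find this common value, so that no control center has to collect the cost curves and capacities of the whole system.

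Chen, Ren and Feng [2] solved the ED problem with finite-time consensus. Baranwal, Garg, Panagou and Hero [3] used fixed-time stability [4] to make the duration of a consensus run independent of its initial values, even under switching topology. Their algorithm treats generation limits by a loop that saturates the violating units, averages two correction terms, and repeats. The loop can have up to $N$ passes. The settling time of the constrained problem is thus the duration of one consensus run multiplied by the number of runs. This raises the question of whether a better loop can make the number of runs small, uniformly over the problem data.

Centralized algorithms do not answer this question. Variable fixing [5] can take linearly many passes (see [6] for the simplex). The linear-time method of Brucker [7] needs a median, which is not an average. Random pivots can replace medians [8], and Kempe, Dobra and Gehrke [9] combined them with gossip averaging to compute quantiles.

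The known lower bounds concern other models. Kuhn, Locher and Wattenhofer [10] treat comparison-based distributed selection, whereas consensus performs arithmetic on the data. The rank arguments of [11], [12] bound the communication needed to evaluate a smooth function locally, and locally ED needs only two averages. Wagstaff et al. [13] show that representing a maximum by continuous sums requires $N$ sums, but these sums are fixed in advance and all agents use the same function. The bound of [14] concerns the speed of averaging itself. We know of no earlier lower bound for adaptively chosen consensus calls. The contributions of this paper are as follows.

**Linear deterministic bound**: Exact constrained ED requires $\Theta(N)$ scalar consensus calls. The lower bound allows labeled generators, discontinuous messages, unlimited local computation and arbitrary adaptivity.

**Exponential gain from randomization**: An adaptation of [8], [9] finds the exact dispatch with $O(\log N)$ average-consensus calls.

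**Limit of randomization**: Randomized semialgebraic algorithms with $w$ parallel calls need $\Omega(\log N/\log(w\log N))$ rounds.

**Large errors for linear costs**: With $o(N)$ deterministic calls, a constant fraction of the demand is misallocated on some instance.

## II. Preliminaries

### A. Notation

We write $u^+=\max\{u,0\}$, and $x_S$ for the subvector of $x$ indexed by $S$. A function on an open subset of a Euclidean space is *piecewise $C^1$* if it is $C^1$ on a dense open subset. Signs, saturations, fractional powers and quantizers have this property.

### B. Fixed-time consensus

Let the communication graph switch among finitely many connected undirected graphs, and consider

$$\dot\xi_i=p_0\sum_{j\in\mathcal N_i(t)}\big(1+|\xi_j-\xi_i|^{\mu_1}+|\xi_j-\xi_i|^{\mu_2}\big)\operatorname{sign}(\xi_j-\xi_i),\tag{1}$$

with $p_0>0$ and $0<\mu_1<1<\mu_2$. All states reach the average of their initial values by a time $T_c$ that does not depend on those values [3]. We call such a run an *average call*. A *max call* returns the largest initial value instead. All calls are taken to be exact, which only strengthens the lower bounds.

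### C. Overview of piecewise smooth and semialgebraic functions

**Lemma 1.** *Finite sums and maxima of piecewise $C^1$ functions are piecewise $C^1$. So is $\phi\circ s$, if $\phi$ is piecewise $C^1$ in one variable and $s$ is $C^1$.*

*Proof.* A finite intersection of dense open sets is dense and open, which handles sums. For continuous $f$ and $g$, the set $\{f>g\}\cup\operatorname{int}\{f\le g\}$ is dense and open, which handles maxima. On any ball, either $s$ is constant or its image contains an interval on which $\phi$ is $C^1$. In both cases $\phi\circ s$ is $C^1$ on a smaller ball. ∎

The rest of this subsection is used only in Theorem 3. Let $K\supset\mathbb R$ be a real closed field. Real semialgebraic sets and functions extend to $K$, and first-order statements transfer between real closed fields [15].

For a tuple $a$ in $K$, let $\langle a\rangle$ be the subfield of elements algebraic over $\mathbb R(a)$, and let $\operatorname{td}(a)$ be its transcendence degree over $\mathbb R$. Two tuples have the *same type* if they belong to the same real semialgebraic sets. We use the following standard facts [15], [16, Ch. VIII], in which $f$ is any real semialgebraic function.

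- **(F1)** We have $f(a)\in\langle a\rangle$. If $a$ and $a'$ have the same type, then $f(a)\mapsto f(a')$ defines an isomorphism of ordered fields $\langle a\rangle\to\langle a'\rangle$.
- **(F2)** The number $\operatorname{td}(a)$ is the least dimension of a real semialgebraic set containing $a$. It is also the dimension of the $K$-span of the differentials $da_i$ over $\mathbb R$.
- **(F3)** Finitely many points of $\langle y\rangle$ cut the line into intervals on which $f(\cdot,y)$ is $C^1$ and is either constant or has nonzero derivative. For $\xi\notin\langle y\rangle$, we have $d[f(\xi,y)]=\partial_\xi f\,d\xi$ modulo the $dy_i$.
- **(F4)** If $\xi\notin\langle y,\mu\rangle$, then elements of $\langle y,\xi\rangle$ that are linearly independent over $\langle y\rangle$ remain so over $\langle y,\mu\rangle$.

**Lemma 2.** *Let $K'$ be a real closed field with $\mathbb R\subset K'\subset K$. Suppose that $a$ has entries in $K'$, that $a'-a$ is infinitesimal over $K'$, and that $\operatorname{td}(a')\le\operatorname{td}(a)$. Then $a$ and $a'$ have the same type, and $f(a')-f(a)$ is infinitesimal over $K'$.*

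*Proof.* Let $S$ be a real semialgebraic set containing $a'$. By (F2), we can shrink it so that $\dim S\le\operatorname{td}(a)$. The point $a$ lies in $\overline S$, since otherwise a ball around $a$ with radius in $K'$ would miss $S$. Both $\overline S\setminus S$ and the discontinuity set of $f|_S$ have dimension less than $\dim S$ [15]. Neither can contain $a$. Hence $a\in S$, and $f|_S$ is continuous at $a$. ∎

### D. Problem formulation

Generator $i$ privately knows $\theta_i=(\alpha_i,\beta_i,P_i^{\min},P_i^{\max},d_i)$, where $\alpha_i,\beta_i>0$ and $d_i$ is its local load. The ED problem, assumed feasible, is

$$\min_{P}\ \sum_{i=1}^N(\alpha_iP_i^2+\beta_iP_i)\quad\text{s.t.}\quad\sum_iP_i=\sum_id_i=P_{\rm tot},\quad P_i^{\min}\le P_i\le P_i^{\max}.\tag{2}$$

A *consensus-based algorithm* communicates only through calls. In a call, each generator supplies one real *message*, and all generators learn the average or the maximum. The list of answers so far is the *transcript*.

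The message of generator $i$, and its final output $P_i$, may depend on $i$, $N$, $\theta_i$ and the transcript. The transcript also determines the kind of the next call and when to stop. A *round of width $w$* consists of at most $w$ simultaneous calls. With (1), $R$ rounds of average calls take time $RT_c$.

### E. Optimal solution without and with generation constraints

Without limits, the optimal incremental cost is the average of $d_i+\beta_i/(2\alpha_i)$ divided by the average of $1/(2\alpha_i)$. Two calls suffice.

With limits, let $S_i(\lambda)$ be the projection of $(\lambda-\beta_i)/(2\alpha_i)$ onto $[P_i^{\min},P_i^{\max}]$, and define the mismatch

$$E(\lambda)=\sum_i\big(S_i(\lambda)-d_i\big).$$

The unique optimum is $P_i^*=S_i(\lambda^*)$, where $\lambda^*$ is any zero of $E$. The function $E$ is continuous, nondecreasing, and affine between the $2N$ *breakpoints* $\beta_i+2\alpha_iP_i^{\min}$ and $\beta_i+2\alpha_iP_i^{\max}$. One call verifies a candidate for $\lambda^*$, and $5N$ calls publish all the data.

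## III. Consensus Calls Needed for Constrained ED

### A. Deterministic algorithms

**Assumption 1.** For each fixed transcript, every message of generator $i$ is piecewise $C^1$ in $\beta_i$ when its other data are fixed.

Nothing is assumed about the outputs or about the dependence on the transcript. Some regularity is necessary, since otherwise the generators could write their data into disjoint digit positions of a single sum.

**Theorem 1 (Linear lower bound).** *A deterministic algorithm that satisfies Assumption 1 and solves (2) on every instance makes at least $(N-2)/8$ calls on some instance. This holds even when the generators differ only in $\beta_i$ and all other data are public.*

We first describe the instances. Let $n=\lfloor(N-1)/2\rfloor$, and take $\alpha_i=1/2$, limits $[0,1]$, and equal loads with $P_{\rm tot}=n+1/2$. The first $2n$ generators form two classes $A$ and $B$ of size $n$, with private inputs $x_i\in X=(1.9,2.1)$. Set

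$$\beta_i=x_i\ \ (i\in A),\qquad \beta_i=x_i-1\ \ (i\in B),\qquad\beta_N=3/2.$$

If $N$ is even, the remaining generator has $\beta_i=4$. At a price $t\in X$, the mismatch is

$$E(x,t)=t-2+\sum_{i\in A}(t-x_i)^+-\sum_{i\in B}(x_i-t)^+.\tag{3}$$

Moreover, $P_N^*=t-3/2$ if and only if $E(x,t)=0$.

An adversary will keep the breakpoints of a large set $U$ at the optimal price. Two small groups of generators cancel the effect of $U$ on every answer. The two groups can trade their corrections with each other. This freedom lets the adversary move away from degenerate points without changing earlier answers, so each call costs it only a bounded number of generators.

**Definition 1.** A *trap* for a transcript consists of:

- a partition $U,C_1,C_2$ of $A\cup B$;
- an open interval $I\subset X$ and a point $m\in I$;
- a Euclidean space $V$, possibly $\{0\}$, and an open ball $O\subset V$ about $0$;
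- $C^1$ curves $\Psi_i:I\to V$ with $\Psi_i(m)=0$ for $i\in U$, and $C^1$ maps $s_g:O\to X^{C_g}$ for $g=1,2$.

These must satisfy two conditions.

**(T1)** The input $(x_U,s_1(v_1),s_2(v_2))$ produces the transcript whenever $x_U\in I^U$, $v_1,v_2\in O$, and

$$v_1+v_2+\sum_{i\in U}\Psi_i(x_i)=0.\tag{4}$$

**(T2)** The *base input* $x=(m\mathbf 1,s_1(0),s_2(0))$ satisfies $E(x,m)=0$, and $x_j\ne m$ for $j\notin U$.

**Lemma 3.** *Suppose a transcript has a trap in which $U$ contains at least five generators of each class. Then the next call has an answer for which the extended transcript has a trap. The set $U$ loses at most five generators, and at most four of either class.*

*Proof.* Let $\phi_i(x_i)$ be the messages in the next call. Generators outside $A\cup B$ send constants. Let $H_g(v)$ be the sum or the maximum, according to the call, of the messages of $C_g$ at $s_g(v)$. Set $H_g=0$ if $C_g$ is empty. By Lemma 1, $H_g$ is piecewise $C^1$. Put $\psi_i=\phi_i$ for an average call and $\psi_i=0$ for a max call.

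*Step 1: moving to a regular point with zero mismatch.* Choose $p\in U\cap A$ and $q\in U\cap B$, and let $W=U\setminus\{p,q\}$. For $(t,u,x_p,x_q)$ near $(m,0,m,m)$, with $u\in V$, set

$$x_W=t\mathbf 1,\qquad v_1=u-\Psi_p(x_p),\qquad v_2=-u-\Psi_q(x_q)-\sum_{i\in W}\Psi_i(x_i).\tag{5}$$

Then (4) holds. By (T2), the terms of (3) that belong to $C_1\cup C_2$ are $C^1$ near the base input. The mismatch at price $t$ therefore has the form

$$e=f(t,u,x_p,x_q)+(t-x_p)^+-(x_q-t)^+,\qquad f\in C^1.$$

At the base input, the directional derivatives of $e$ for increasing and for decreasing $x_p$ add up to $1$. One of them, in a direction $\sigma_p\in\{\pm1\}$, is at least $1/2$. For $x_q$ they add up to $-1$, so one of them, in a direction $\sigma_q$, is at most $-1/2$.

Consider the region near the base input where $\sigma_p(x_p-t)>0$ and $\sigma_q(x_q-t)>0$. There $e$ is $C^1$, and both $\partial e/\partial x_p$ and $\partial e/\partial x_q$ are nonzero. For $t=m$ and $u=0$, the function $e$ has opposite signs on the two half-axes that bound the region. Its zero set $\Sigma$ in the region is therefore a nonempty $C^1$ hypersurface.

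Both $(t,u,x_p)$ and $(t,u,x_q)$ are local coordinates on $\Sigma$. By (5), the projections of $\Sigma$ to $(t,v_1)$ and to $(t,v_2)$ are open maps. Finitely many dense open conditions on these two pairs can thus be met at one point of $\Sigma$.

Choose such a point, an open interval $I_1\subset I$ about $t$, and open balls $O_g\subset O$ about $v_g$, so that:

1. Each $\phi_i$, $i\in W$, is $C^1$ on $I_1$, and $H_g$ is $C^1$ on $O_g$.
2. For each $g$ and each $i\in W$, the function
$$D_{gi}(\xi,v)=\psi_i'(\xi)-dH_g(v)\Psi_i'(\xi)$$
is either nowhere zero or identically zero on $I_1\times O_g$.
3. For a max call, some $r\in W$ satisfies $\phi_r=\max_{i\in W}\phi_i$ on $I_1$, and $\phi_r$ is constant or strictly monotone there.

Each requirement holds locally on a dense open set. For the second, this is because the zero set of a continuous function has nowhere dense boundary. For an average call, $r$ is omitted from what follows.

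*Step 2: detaching generators.* Choose $i_1\in W\setminus\{r\}$ with $D_{1i_1}\ne0$, if one exists. Then choose $i_2\in W\setminus\{r,i_1\}$ with $D_{2i_2}\ne0$, if one exists. Let $U'=W\setminus\{r,i_1,i_2\}$.

Move $x_r$ slightly to a point $\bar x_r\ne t$ such that $\phi_r\le\phi_r(\bar x_r)$ on an open interval $I'\subset I_1$ about $t$. For an average call, take $I'=I_1$. Next move $x_{i_1}$ and $x_{i_2}$ slightly, into $I'\setminus\{t\}$. Let $v_2$ absorb these changes through its formula in (5).

The mismatch is continuous, and before these moves it changed sign as $x_p$ crossed its chosen value. A small change of $x_p$ therefore restores zero mismatch at price $t$. Denote the resulting point by $(\bar x,\bar v_1,\bar v_2)$. If the moves are small enough, then $\bar v_g\in O_g$, and $\bar x_j\ne t$ for all $j\notin U'$.

*Step 3: the new trap.* For $i\in W$, define

$$\Psi_i^+(\xi)=\big(\Psi_i(\xi)-\Psi_i(\bar x_i),\ \psi_i(\xi)-\psi_i(\bar x_i)\big)\in V\times\mathbb R.$$

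Let $V^+$ be the span of the vectors $\Psi_i^+(\xi)$ with $i\in U'$ and $\xi\in I'$. Also define

$$G_g(v)=\big(v-\bar v_g,\ H_g(v)-H_g(\bar v_g)\big).$$

We show that each group can realize any small increment $(a,b)\in V^+$ in a $C^1$ manner.

If $i_g$ exists, add it to $C_g$. The map $(v,\xi)\mapsto G_g(v)+\Psi^+_{i_g}(\xi)$ has Jacobian determinant $D_{gi_g}\ne0$. Its local inverse near $(\bar v_g,\bar x_{i_g})$ realizes $(a,b)$, with the group at $(s_g(v),\xi)$ and $\xi\in I'$.

If $i_g$ does not exist, then $D_{gi}\equiv0$ for every $i\in U'$. Integration in $\xi$ gives $b=dH_g(v)a$ for all $(a,b)\in V^+$ and all $v\in O_g$. Integration along a segment then gives $G_g(\bar v_g+a)=(a,b)$.

Add $p,q,r$ to $C_1$, with their values frozen. The new trap uses $U'$, $I'$, $t$, $V^+$, the curves $\Psi_i^+$, and the maps just constructed on a small ball of $V^+$. Its base input is $\bar x$, so (T2) holds by Step 2.

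Suppose the new version of (4) holds. Its $V$-component is the old equation (4), so all earlier answers are preserved. For an average call, its last component says that the sum of the new messages is the same as at $\bar x$.

For a max call, we have $\psi_i=0$ and $V^+\subset V\times\{0\}$. Hence $H_1$ and $H_2$ are each unchanged. The messages of $p,q,r$ are frozen, and every other message from $W$ is at most $\phi_r(\bar x_r)$. The maximum is therefore unchanged as well. This proves (T1). ∎

*Proof of Theorem 1.* The empty transcript has a trap with $U=A\cup B$, $m=2$ and $V=\{0\}$. Suppose the algorithm always stops within $k$ calls, where $4k<n$. By Lemma 3, some final transcript has a trap with a generator $p\in U\cap A$.

Starting from its base input, set $x_p=m+\tau$ and $v_1=-\Psi_p(x_p)$. The transcript does not change for small $\tau$, so neither does the output of generator $N$. However, $E(x,m)$ is a $C^1$ function of $\tau$ plus $(-\tau)^+$. It vanishes at $\tau=0$ but cannot vanish on a neighborhood of $0$. Thus $P_N^*$ is not constant, a contradiction. Hence $k\ge n/4\ge(N-2)/8$. ∎

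**Remark 1.** At width $w$, the optimal number of deterministic rounds lies between $(N-2)/(8w)$ and $\lceil5N/w\rceil$. The lower bound applies equally to variable fixing, Newton and secant steps, bisection, moment methods, and any combination of them.

### B. Randomized algorithms

Algorithm 1 applies the random pivoting of [8], [9] to the breakpoints of $E$. It uses only average calls, so it runs on (1) under time-varying topology.

---

**Algorithm 1** Randomized fixed-time ED

**Input:** local data $\theta_i$, network size $N$, width $w$.
*Initialization:* $\ell=-\infty$, $h=+\infty$.

1. With one call, count the breakpoints in $(\ell,h)$, and denote their number by $n$. If $n=0$, go to Step 6.
2. In each of $w$ lanes, let each of these breakpoints volunteer independently with probability $1/n$.
3. In two rounds, compute the mean $z_l$ of the volunteers in each nonempty lane $l$.
4. In one round, compute every $E(z_l)$.
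5. Raise $\ell$ to the largest $z_l$ with $E(z_l)<0$, and lower $h$ to the smallest $z_l$ with $E(z_l)\ge0$, when these exist. Go to Step 1.
6. If $\ell=-\infty$, set $\lambda=h$. Otherwise, let $\lambda$ be the zero of the affine interpolant of $E(\ell)$ and $E(h)$.

**Output:** $P_i=S_i(\lambda)$.

---

**Theorem 2 (Randomized dispatch).** *Whenever Algorithm 1 stops, it returns the exact optimum. For every instance and every $\eta\in(0,1)$, it stops with probability at least $1-\eta$ within*

$$R=4\left\lceil\frac{20\ln(2N/\eta)}{\ln(w+1)}\right\rceil+1$$

*rounds, and hence within time $RT_c$.*

*Proof.* By feasibility, $E\ge0$ at the largest breakpoint, so $h$ is finite at termination. If $\ell$ is finite, then $E$ is affine on $[\ell,h]$ and $E(\ell)<0\le E(h)$. If $\ell=-\infty$, then $0\le E(h)=\sum_iP_i^{\min}-P_{\rm tot}\le0$. In both cases $E(\lambda)=0$.

Consider one pass. Split its $n$ breakpoints into two lists according to whether $E<0$ or $E\ge0$. Order the first list downward and the second upward. A given breakpoint is the only volunteer of a given lane with probability at least $1/(en)$. The $j$th entry of either list therefore survives with probability at most $(1-j/(en))^w$.

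Summing over both lists shows that the expected fraction of survivors is at most

$$\min\Big\{1-\frac1{4e},\ \frac{2e}{w+1}\Big\}\le(w+1)^{-1/20}.$$

After $J$ passes, a breakpoint remains with probability at most $2N(w+1)^{-J/20}$. ∎

**Remark 2.** If the run is cut off after $R$ rounds and the data are then published, the settling time also has a deterministic bound.

We now turn to the converse. A randomized algorithm is a distribution over deterministic ones, indexed by a seed that contains all coin tosses.

**Assumption 2.** For each seed, all messages, outputs and control decisions are semialgebraic in the local data and the transcript. For each instance, success is a measurable event.

No bound is placed on degrees or on the number of pieces. Algorithm 1, cut off after $R$ rounds, satisfies this assumption.

**Theorem 3 (Randomized lower bound).** *Suppose an algorithm satisfies Assumption 2, uses $R\ge1$ rounds of width $w$, and solves each instance of (2) with probability at least $1/2$. Then*

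$$N\le(9wR)^{4(R+2)}.$$

The proof nests random clusters of breakpoints at infinitesimal scales and shows that each round resolves at most one level. Infinitesimals were used for a related purpose in [17].

*Proof.* We may assume that every round has $w$ average calls and $w$ max calls. Put

$$k=2wR,\qquad p=\frac1{300k^4}.$$

Insert an empty first round, so that there are $L=R+1\le k$ rounds. Let $Y_t(x)$ be the transcript after $t$ rounds. Suppose that the stated bound fails. Then $n=N-1\ge p^{-(L+1)}$.

*Step 1: the instances.* Label the generators $0,\dots,n$. Take $\alpha_i=1/2$, $\beta_i=x_i$, limits $[0,1]$, and equal loads with $P_{\rm tot}=1/2$.

Let $U_0=\{1,\dots,n\}$, and form $U_t$ by keeping each member of $U_{t-1}$ independently with probability $p$. Call the members of $U_0\setminus U_t$ *scattered* at level $t$. Draw independent fair bits $\epsilon_i$. The *history* at level $t$ consists of $U_1,\dots,U_t$ and the bits of the scattered generators.

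Let $K_0$ be the real closure of $\mathbb R(\delta_0)$. Obtain $K_t$ from $K_{t-1}$ by adjoining $\delta_i$ for $i\in U_{t-1}\setminus U_t$, in order of index, and taking the real closure. Each $\delta_i$, including $\delta_0$, is positive and infinitesimal over everything before it. We work in $K=K_L$, and write $\approx_t$ for a difference that is infinitesimal over $K_t$.

With $m=1+\delta_0$, define the input $x^t$ by

$$x_i^t=\begin{cases}m,&i\in U_t,\\ m+(1-2\epsilon_i)\delta_i,&i\in U_0\setminus U_t,\end{cases}\qquad x_0^t=m-\tfrac12+\sum_{i\in U_0\setminus U_t}\epsilon_i(m-x_i^t).\tag{6}$$

Its optimal price is $m$, and $P_0^*=m-x_0^t$. The scattered coordinates together with $m$ form a transcendence basis of $K_t$. Also $x^s\approx_tx^t$ for $s\ge t$.

*Step 2: the invariant.* Fix a seed. We construct sets $Z_t$ of generators, disjoint from $U_t$ and determined by the history at level $t$. Write $z_t^s=(x^s_{Z_t},Y_t(x^s))$. We require the following for all $s\ge u\ge t$ and all later random choices.

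- **(a)** $Y_t(x^s)\approx_uY_t(x^u)$, and $\operatorname{td}(z_t^s)\le\operatorname{td}(z_t^t)$.
- **(b)** $x_j^t\notin\langle z_t^t\rangle$ for every $j\notin Z_t$.
- **(c)** Each maximum in $Y_t(x^s)$ is algebraic over $x^s_{Z_t}$ and the answers of earlier rounds.

These hold at $t=0$ with $Z_0=\emptyset$. Assume that they hold at some $t<L$, and that $|U_t|\ge28k^3$.

By (a), (b) and Lemma 2, the type of $(x_j^s,z_t^s)$ is the same for all $s\ge t$, for each $j$. A second use of Lemma 2 shows that the messages of round $t+1$ at $x^s$ and $x^u$ are infinitesimally close over $K_u$. Hence

$$Y_{t+1}(x^s)\approx_uY_{t+1}(x^u)\qquad(s\ge u\ge t).\tag{7}$$

Write $F=\langle Y_t(x^s)\rangle$. By (F1), these fields are isomorphic for all $s\ge t$.

For $j\notin Z_t$, let $a_j$ be the vector of $x_j$-derivatives of the messages of $j$ in all average calls through round $t+1$. It exists by (F3). Write

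$$a_j=v_{j0}+\sum_{l\ge1}b_{jl}v_{jl},$$

where the vectors $v_{jl}$ have entries in $F$, and $1,b_{j1},b_{j2},\dots$ lie in $\langle Y_t(x^s),x_j^s\rangle$ and are linearly independent over $F$. Choose this expansion at $s=t$, and transport it to each larger $s$ by (F1). Let $T_j$ be the span of the $v_{jl}$, $l\ge0$. All linear relations among these vectors are determined by the history at level $t$.

*Step 3: three unlikely events.* Start with $Z'=Z_t\cup\{0\}$, and let $V=\sum_{j\notin Z'}T_j$. As long as deleting some set of at most $k(3k+2)$ generators lowers $\dim V$, move that set into $Z'$. This happens at most $k$ times.

Outside the final $Z'$, we can then greedily choose $3k+2$ disjoint *spanning sets*. Each has at most $k$ generators, whose spaces $T_j$ together span $V$. We also choose $3k+2$ disjoint *test sets* in $U_t\setminus Z'$, each of size $11k$. Conditionally on the history, we exclude the following events.

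(i) The set $U_{t+1}$ meets $Z'$, a spanning set or a test set. These involve at most $28k^3$ members of $U_t$, so the probability is at most $28k^3p$.

(ii) On some test set, the equations $\mu\cdot v_{i0}=\epsilon_i$ have a common solution $\mu$. A space of dimension at most $k$ contains at most $2^k$ binary vectors. The probability is therefore at most $4k\,2^{-10k}$.

(iii) At $x^{t+1}$, some $j\in U_{t+1}$ attains a maximum of round $t+1$ with a message outside $F$.

To bound (iii), fix a max call. Let $M\subset U_t$ consist of the generators whose message at $x^t$ is largest within $U_t$. Since the messages change only infinitesimally over $K_t$, we must have $j\in M$.

For $i\in M$, the numbers $x_i^{t+1}$ and $x_j^{t+1}=m$ have the same type jointly with $Y_t(x^{t+1})$. By (F3), they lie in one interval on which the message functions of $i$ and $j$ agree and are strictly monotone. The direction of monotonicity is determined by the history at level $t$. Thus $j$ loses if any member of $M$ is scattered in that direction. Event (iii) consequently has probability at most

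$$|M|\,p\Big(\frac{1+p}2\Big)^{|M|-1}\le2p$$

for each max call, and at most $2kp$ in total.

*Step 4: restoring the invariant.* Suppose that none of the three events occurs. Form $Z=Z_{t+1}$ by adding to $Z'$ every generator that attains a maximum of round $t+1$ at $x^{t+1}$ with a message outside $F$. The added generators are scattered, and their coordinates are algebraic over $Y_{t+1}(x^{t+1})$. There are therefore at most $k$ of them.

For $s\ge t+1$, a maximizer at $x^s$ is also a maximizer at $x^{t+1}$. It either belongs to $Z$ or sends a message in $F$. This proves (c).

Let $\omega=\sum_{j\notin Z}a_j\,dx_j$, a vector of differentials. By (c), (F3) and induction over the rounds, the differentials of $z_{t+1}^s$ span the same space as the $dx_i$, $i\in Z$, and the entries of $\omega$. Hence

$$\operatorname{td}(z_{t+1}^s)\le|Z|+\dim V\qquad(s\ge t+1).\tag{8}$$

Now take $s=t+1$ and $j\notin Z$, and consider a relation over $K$,

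$$\sum_{i\in Z\cup\{j\}}c_i\,dx_i+\mu\cdot\omega=0.\tag{9}$$

Scale it so that $c_0\in\{0,1\}$. Substituting (6) for $x_0$ and comparing coefficients gives

$$\mu\cdot a_i=c_0\epsilon_i\qquad\text{for every scattered }i\notin Z\cup\{j\}.$$

The field $F(\mu)$ has transcendence degree at most $2k$, so at most $2k$ scattered coordinates are algebraic over it. Discard those generators, the members of $Z\setminus Z'$, and $j$. At most $3k+1$ are discarded. For every remaining scattered $i\notin Z'$, (F4) gives

$$\mu\cdot v_{i0}=c_0\epsilon_i,\qquad\mu\cdot v_{il}=0\quad(l\ge1).$$

Some test set is intact, so the exclusion of (ii) forces $c_0=0$. Some spanning set is intact, so $\mu$ annihilates $V$, and $\mu\cdot\omega=0$. The differentials left in (9) belong to distinct members of the transcendence basis. Thus all $c_i$ vanish.

It follows from (F2) that

$$\operatorname{td}(x_j^{t+1},z_{t+1}^{t+1})=|Z|+\dim V+1.$$

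Together with (7) and (8), this proves (a) and (b) at level $t+1$.

*Step 5: conclusion.* The size of $U_L$ is binomial with mean at least $300k^4$. By Chebyshev's inequality, it is at least $28k^3$ with probability greater than $0.99$. Over all rounds, events (i)–(iii) have total probability at most

$$k\big(28k^3p+4k\,2^{-10k}+2kp\big)<0.1.$$

The invariant therefore holds at level $L$, with $U_L\ne\emptyset$, with probability at least $0.89$.

In that case $0\in Z_L$, and (b) gives $m\notin\langle x_0^L,Y_L(x^L)\rangle$. The output of generator $0$ belongs to this field, so it differs from $P_0^*=m-x_0^L$.

This holds for every seed. Averaging shows that, for one of the finitely many choices of sets and bits, generator $0$ errs at $x^L$ for a set of seeds of probability at least $0.89$. For each seed, this error is a semialgebraic condition on the $\delta_i$. Its indicator over $K$ is the iterated limit of its real indicator as the $\delta_i$ decrease to zero, the last adjoined first. By dominated convergence, some real instance is solved with probability less than $1/2$. This is a contradiction. ∎

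**Remark 3.** Theorem 3 gives $R=\Omega(\log N/\log(w\log N))$. This matches Theorem 2 up to a constant factor for $\log N\le w\le N$. For constant $w$, a gap of $\log\log N$ remains.

## IV. Case Studies

The following examples are analytical.

### A. Simultaneous saturation

Algorithm 1 of [3] permanently fixes every violating generator in each pass. This rule is not always exact. Take three generators with equal costs, $P_{\rm tot}=30$, and limits $[0,4]$, $[11,30]$ and $[0,30]$. The unconstrained dispatch $(10,10,10)$ violates two limits. Fixing both gives $(4,11,15)$, whereas the optimum is $(4,13,13)$.

The rule of Bitran and Hax [5] repairs this by fixing only the side with the larger total violation. It can be run with $O(N)$ average calls. By Theorem 1, the repaired loop is optimal among deterministic algorithms up to a constant factor.

### B. Linear costs

For merit-order dispatch, where $\alpha_i=0$, the same adversary forces a large error.

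**Corollary 1.** *Let $N=2n$ generators have costs $\beta_iP_i$ and limits $[0,1]$, with $P_{\rm tot}=n$. For every deterministic algorithm that satisfies Assumption 1 and makes at most $k$ calls, there is an instance with a unique optimum on which*

$$\sum_i|P_i-P_i^*|\ge\frac{N-10k}4.$$

*Proof.* We may assume $5k<n$. Apply Lemma 3 with $\beta_i=x_i$, treating (3) only as an auxiliary function. At most $5k$ generators lie outside the final set $U$. At the base input, say $a$ of them lie below $m$ and $b$ lie above $m$.

Fix $J\subset U$ with $|J|=n-5k$, and keep its members at $m$. In a first instance, move $n-a$ members of $U\setminus J$ slightly below $m$. In a second, move $n-b$ of them slightly above $m$. In both, choose $v_1$ to satisfy (4).

The two instances have the same transcript, so each member of $J$ gives the same output in both. Its optimal output is $0$ in the first instance and $1$ in the second. The two total errors therefore add up to at least $|J|$. ∎

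### C. Comparison of round counts

The table lists the number of consensus rounds, with constant failure probability in the last column. With (1), each round takes time $T_c$.

| Width $w$ | No limits | Limits, deterministic | Limits, randomized |
|---|---|---|---|
| $1$ | at most $2$ | $\Theta(N)$ | $\Omega(\frac{\log N}{\log\log N})$ and $O(\log N)$ |
| $\log N$ | $1$ | $\Theta(N/\log N)$ | $\Theta(\frac{\log N}{\log\log N})$ |
| $N^\gamma$, fixed $0<\gamma<1$ | $1$ | $\Theta(N^{1-\gamma})$ | $\Theta(1/\gamma)$ |

## V. Conclusion

Generation limits raise the deterministic cost of consensus-based dispatch from two calls to $\Theta(N)$ calls. Randomization reduces this to $O(\log N)$, which is nearly optimal.

The lower bounds concern guarantees that are uniform over real-valued data. They do not exclude bounds that depend on the numerical precision of the data. Nor do they cover protocols that merge summaries inside the network instead of calling consensus, such as [18]. Two questions remain open: whether Theorem 1 holds for merely continuous messages, and whether the $\log\log N$ gap at constant width can be closed.
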